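# The Sensing–Energy Limit of Non-Convex Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Over-the-air federated learning (OTA-FL) with integrated sensing, communication and computation is usually designed by tuning the resources of one fixed algorithm. This leaves open how much transmit energy learning needs, and how much can be saved by sensing or computing more. We study this question for non-convex losses, allowing arbitrary codes, noiseless feedback, unlimited local computation and unlimited reuse of samples. Let $N$ devices with equal channel gains sense $S$ samples in equal shares and seek a $q$-dimensional model whose population gradient has norm at most $\epsilon$. We prove that their total transmit energy $E$ satisfies $SE=\Omega(q/\epsilon^4)$, and that $\Omega(1/\epsilon^2)$ rounds are needed unless $E$ is exponential in $q\epsilon^2$. If every sample loss is smooth, the energy bound becomes $SE=\Omega(q/\epsilon^3)$. The converse assumes that $q$ is at least a polynomial in $1/\epsilon$ and $\ln N$, that each device holds at most a small multiple of $1/\epsilon^2$ samples, and that the number of channel uses is subexponential in $q$. Once $S$ is a large multiple of $\sqrt q/\epsilon^3$, analog gradient descent on the accumulated datasets meets the first two bounds simultaneously, up to constant factors. A tree-structured variant meets the third when $S$ is a large multiple of $\sqrt q/\epsilon^{5/2}$ and each device holds $O(1/\epsilon)$ samples. In these regimes the minimum energy is inversely proportional to the amount of sensing, and orthogonal access needs $\Omega(N)$ times more.**

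***Index Terms*— Federated learning, over-the-air computation, integrated sensing, communication and computation, non-convex optimization, converse bounds.**

## I. Introduction

Over-the-air federated learning (OTA-FL) lets the wireless channel add up the gradients of many devices [1], [2]. Liang *et al.* [3] placed data acquisition inside this loop. Their devices keep sensing samples, compute gradients on everything sensed so far, and aggregate them over the air. Sample sizes, processor speeds and transmit powers are then chosen to reduce latency and energy, subject to a bound on the gradient norm of a possibly non-convex loss.

Such a design optimizes one algorithm, and cannot tell whether another would be far cheaper. A device might explore its entire loss landscape before transmitting. It might encode many gradients jointly, or send something other than gradients. Three questions therefore remain. What is the least transmit energy that training needs? At what rate does sensing replace it? Must saving energy cost communication rounds?

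### A. Related Work

Power control and precoding for OTA-FL are studied in [1], [2], and joint designs with sensing in [3], [4]. These works give achievability results. Converse results over Gaussian channels are known for statistical estimation [5] and for convex optimization with a gradient oracle [6]. The communication needed to estimate a mean is characterized in [7], [8]. In our problem, that argument accounts for the cost of one gradient.

For non-convex losses, the number of gradient queries is known in the deterministic [9] and stochastic [10] settings. Distributed lower bounds such as [11], [12] restrict the local algorithms or prescribe the compressors. These arguments hide directions from an algorithm that sees the loss only at queried points. A device that owns a sample knows its whole loss function, as in the global oracle of [13]. To our knowledge, no earlier bound for unrestricted protocols multiplies the cost of one gradient by the number of steps of non-convex training.

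Our converse builds on pointer chasing [14], hide-and-seek bounds [15], paths hidden in landscapes [16], and the Fisher information bounds of [8]. The gating in our loss is adapted from [10]. Spreading a weak signal over all samples also appears in a recent finite-sum query bound [17]. Our algorithm uses the tree-structured gradient estimates of private optimization [18] and information-theoretic stability [19], [20].

### B. Motivation and Contribution

A trained model has only $q$ coordinates, so it is not evident that training must pay for $q$ coordinates at every step. We show that it must. The contributions are as follows.

- **Converse for all protocols:** For large models and small local datasets, we bound the sensing and energy budgets jointly, for arbitrary channel gains. The proof also bounds the number of rounds and the number of bits sent by digital protocols.
- **Cost of decoding a label:** We hide each training step in a short label of a long codeword, which every device sees only weakly. We prove that learning the label costs as much, in order, as learning the codeword. This is the main new tool.
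- **Matching design:** At low energy, an analog scheme that reuses every sample in every round meets the energy bound up to a constant. For the training loss in large networks, the low-energy restriction is not needed.

Section II gives the model, Section III the converse, and Section IV the matching design. Section V draws consequences and Section VI concludes.

Norms are Euclidean and logarithms are natural unless marked. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. The letters $c$ and $C$ denote positive absolute constants that may change between uses.

## II. Architecture and System Model

We first state the learning task, and then the rules for sensing, communication and computation.

### A. Learning Task

A server and $N$ devices know a loss $f(\mathbf w;z)$ with $\mathbf w\in\mathbb R^q$. The law of the sample $z$ is unknown. With $F(\mathbf w)=\mathbb E f(\mathbf w;z)$, the server must output $\hat{\mathbf w}$ such that

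$$\mathbb E\|\nabla F(\hat{\mathbf w})\|\le\epsilon. \tag{1}$$

A protocol *solves the task* if it meets (1) and its budgets on every instance satisfying the assumptions of Section III-A.

### B. Sensing Model

Device $n$ senses up to $S_n\ge1$ independent samples, on any schedule, and may store and reuse them. Put $S=\sum_nS_n$ and $S_{\max}=\max_nS_n$. In the converse, all samples may be given to the devices at the start.

### C. Communication Model

There are $T$ rounds, each containing any number of real channel uses

$$Y=\sum_{n=1}^Nh_nX_n+Z,\qquad Z\sim\mathcal N(0,\sigma_z^2). \tag{2}$$

The gains $h_n>0$ are fixed and known. After each round, the server may broadcast anything without error or cost. The expected sum of the squared inputs of device $n$ is at most $E_n$. Its normalized energy is $\Gamma_n=h_n^2E_n/\sigma_z^2$.

### D. Computation Model

Computation is free. The inputs of a device may be any functions of its samples, the earlier broadcasts and shared randomness. The converse therefore applies under every model of processor latency and energy.

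## III. Converse Analysis and Performance Limit

We reduce the channel to public messages, construct a hard task, and bound what the messages reveal about it.

### A. Assumptions and Reduction

*Assumption 1 (Smoothness):* $\nabla F$ is $L$-Lipschitz and $F(\mathbf 0)-\inf F\le\Delta$.

*Assumption 2 (Gradient Noise):* For every $\mathbf w$, $\mathbb E\nabla f(\mathbf w;z)=\nabla F(\mathbf w)$ and $\mathbb E\exp(\|\nabla f(\mathbf w;z)-\nabla F(\mathbf w)\|^2/\sigma^2)\le2$.

*Assumption 3 (Smooth Samples):* $\nabla f(\cdot;z)$ is $L$-Lipschitz for every $z$.

*Case I* imposes Assumptions 1 and 2. *Case II* imposes all three. Define

$$m=\frac{\sigma^2}{\epsilon^2},\qquad K=\begin{cases}\Delta L/\epsilon^2,&\text{Case I},\\ \Delta L/(\sigma\epsilon),&\text{Case II},\end{cases}\qquad S_\star=Km. \tag{3}$$

Here $S_\star$ has the order of the stochastic gradient complexity in [10]. Let $c_0$ be a sufficiently small and $C_0$ a sufficiently large absolute constant. We assume $m,K\ge C_0$ throughout. The converse also assumes

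$$S_{\max}\le c_0m,\qquad q\ge C_0K(K+S_{\max})\ln(Nqm),\qquad \#\{\text{channel uses}\}\le e^{c_0q}. \tag{4}$$

A *public protocol* has $\ell$ steps. At each step, the past determines a speaker and a reference law. The speaker draws a message from a law that depends on its data and the past. The cost of the message is the relative entropy of that law from the reference. Let $B_n$ be the expected total cost of device $n$. Let $\mathbf Y$ be the transcript, preceded by all random seeds.

The likelihood of $\mathbf Y$ is a product with one factor per device. Thus, whenever the data $\mathcal Z_1,\dots,\mathcal Z_N$ of the devices are conditionally independent given some $\theta$:

- **(F1)** They remain independent given $(\theta,\mathbf Y)$.
- **(F2)** $I(\mathcal Z_n;\mathbf Y\mid\theta)\le I(\mathcal Z_n;\mathbf Y\mid\theta,\mathcal Z_{-n})\le B_n$, by the chain rule.

To simulate (2), split $Z$ into independent parts $Z_n$ of variances $\varrho_n\sig_z^2$, where $\sum_n\varrho_n=1$, and publish each $h_nX_n+Z_n$. With the law of $Z_n$ as reference,

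$$B_n\le\Gamma_n/(2\varrho_n). \tag{5}$$

The round structure is preserved: a message depends only on the speaker's data and on earlier rounds.

### B. A Hard Learning Task

Until the proof of Theorem 1, $m$ and the integer $K$ are free parameters satisfying (4). Put $d=\lfloor q/2\rfloor$ and $d'=\lfloor q/(2K)\rfloor$. Choose a number $M$ of *labels* with

$$C(K+S_{\max})\ln(Nqm)\le\ln M\le cq/K. \tag{6}$$

There exist unit vectors $\mathbf a_1,\dots,\mathbf a_M\in\mathbb R^{d'}$ with pairwise inner products at most $0.2$ in absolute value. Lemma 3 below supplies codebooks $\mathcal C_1,\dots,\mathcal C_M\subset[-1,1]^d$ whose codewords are all at least $\sqrt d/4$ apart.

The *secret* $\theta$ consists of labels $j_0=1,j_1,\dots,j_K$ and vectors $\boldsymbol\mu_k(j)\in[-1,1]^d$ for $k\le K$ and $j\le M$. The labels $j_1,\dots,j_K$ are independent and uniform. Given the labels, the vectors are independent and uniform on the cube, with one exception per stage:

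$$\mathbf v_k:=\boldsymbol\mu_k(j_{k-1})\ \text{ is uniform on }\mathcal C_{j_k}.$$

We call this *link $k$*. Given $\theta$, a sample contains the following independent variables for each $(k,j)$:

- A vector $\boldsymbol\zeta_k(j)$ of $d$ independent signs, with mean $\boldsymbol\mu_k(j)/\sqrt m$.
- A bit $\beta_k(j)$ that is Bernoulli$(1/(2K))$, except that $\beta_k(j_k)=1$ always. We call this exception *mark $k$*.

The loss is affine in the coefficients

$$\boldsymbol\xi_k(j)=\sqrt{m/d}\,\boldsymbol\zeta_k(j),\qquad b_k(j)=\frac{2K\beta_k(j)-1}{2K-1}.$$

Their means are $\boldsymbol\mu_k(j)/\sqrt d$ and $\mathbf 1\{j=j_k\}$.

Write $\mathbf w=(\mathbf x,\mathbf u_1,\dots,\mathbf u_K)$ with $\mathbf x\in\mathbb R^d$ and $\mathbf u_k\in\mathbb R^{d'}$. Remaining coordinates are unused, and $\mathbf u_0=\mathbf a_1$. We need four fixed auxiliary functions.

- The smooth step $\chi_{a,b}$ is $0$ up to $a$ and $1$ from $b$ on, and has positive derivative in between.
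- The smooth function $\psi$ is the identity on $[0,1]$, is constant on $[2,\infty)$, and has $0\le\psi'\le1$.
- The map $[\cdot]$ is a smooth, $1$-Lipschitz radial clipping. It is the identity on the ball of radius $3$, and it is bounded with bounded second derivative.
- The function $\phi(\mathbf x)=1-\chi_{1/400,1/100}(\|\mathbf x\|^2)$ equals $1$ for $\|\mathbf x\|\le1/20$ and $0$ for $\|\mathbf x\|\ge1/10$.

Define

$$A_j(\mathbf u)=\chi_{0.9,0.95}\Big(\frac{\langle\mathbf a_j,\mathbf u\rangle}{\|\mathbf u\|}\Big),\qquad A_j^+(\mathbf u)=\chi_{0.8,0.9}\Big(\frac{\langle\mathbf a_j,\mathbf u\rangle}{\|\mathbf u\|}\Big),$$

$$V_k(\mathbf u)=\|\mathbf u\|^2-2\psi(\|\mathbf u\|^2)\sum_jb_k(j)A_j(\mathbf u),\qquad \mathbf r(\mathbf x)=\sum_j\sum_{\mathbf v\in\mathcal C_j}\phi\Big(\mathbf x-\frac{\mathbf v}{\sqrt d}\Big)\mathbf a_j,$$

with $A_j(\mathbf 0)=A_j^+(\mathbf 0)=0$. The $A_j^+$ have disjoint supports away from the origin, and the terms of $\mathbf r$ have disjoint supports. Put $\nu_0=1$ and

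$$\nu_k=\chi_{1/2,1}(\|\mathbf u_k\|),\qquad \omega_k=\nu_{k-1}\Big(1-\chi_{1/2,1}\Big(\sum_{i\ge k}\nu_i\Big)\Big).$$

The loss is

$$f=\frac{\|\mathbf x\|^2}2+\gamma\sum_{k=1}^KV_k(\mathbf u_k)-\sum_{k=1}^K\omega_k\Big(\sum_jA_j^+(\mathbf u_{k-1})\langle\boldsymbol\xi_k(j),[\mathbf x]\rangle+\eta\langle\mathbf r(\mathbf x),[\mathbf u_k]\rangle\Big). \tag{7}$$

The last stored label pulls $\mathbf x$ toward the next codeword, and that codeword writes the next label. The space occupied by $\mathbf x$ is reused at every stage.

*Lemma 1:* There are absolute constants $\gamma,\eta,a_0,\delta_0>0$ with the following properties.

1. If all $|b_k(j)|\le1$ and $\|\boldsymbol\xi_k(j)\|\le R$, where $R\ge1$, then $\nabla f$ is $CR$-Lipschitz and $f(\mathbf 0)-\inf f\le C(K+R)$.
2. Assumption 2 holds with $\sigma^2=Cm$. The gradients of any two sample losses differ everywhere by at most $C\sqrt{m+K}$.
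3. Suppose that, for every $k$, we have $\|\boldsymbol\xi_k(j)\|\le2$ for all $j$, $\|\boldsymbol\xi_k(j_{k-1})-\mathbf v_k/\sqrt d\|\le a_0$, $b_k(j_k)=1$, and $|b_k(j)|\le a_0$ for $j\ne j_k$. Then $\|\nabla f(\mathbf w)\|\le\delta_0$ implies $A_{j_K}(\mathbf u_K)>0$.

*Proof:* See Appendix A. □

Part 3 applies to $F$. Hence every $\delta_0$-stationary point of $F$ identifies $j_K$.

### C. What the Messages Reveal

The *block* of device $n$ at $(k,j)$ is the array of its $S_n$ vectors $\boldsymbol\zeta_k(j)$. Let $\mathbf Z_{n,k}$ be its block at $(k,j_{k-1})$. Let $\kappa>0$ be the small absolute constant fixed in Appendix C.

We make two modifications, justified in Appendix B. First, every device stops before its cost exceeds $\sqrt M$. Second, each block is redrawn on an event of probability at most $e^{-d/2}$. A block with parameter $\mathbf v$ then has a density $p_n(z|\mathbf v)$, relative to a fixed law on at most $2^{dS_n}$ points, such that

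$$e^{-\kappa d}\le p_n(z|\mathbf v)\le e^{\kappa d}. \tag{8}$$

Its score $\nabla_{\mathbf v}\ln p_n$ is centered and sub-Gaussian with variance proxy $4S_n/m$. Each entry of the score is at most $\sqrt m$ in absolute value.

We also use variants of the distribution of $\theta$ and the data. To *cut* link $k$ is to make $\mathbf v_k$ uniform on the cube. To *erase* mark $k$ is to make $\beta_k(j_k)$ an ordinary bit. In any variant, let

$$J_k=\mathbb E\|\nabla_{\mathbf v_k}\ln P(\mathbf Y\mid\theta)\|^2 .$$

For a block $\mathbf Z$ and an observation $O$ that includes its parameter, let $D(\mathbf Z;O)$ be the total variation distance between the laws of $(\mathbf Z,O)$ and $(\mathbf Z',O)$. Here $\mathbf Z'$ is a fresh block with the same parameter. Enlarging $O$ cannot decrease $D$. Changing the law of $(\mathbf Z,O)$ by $\delta$ in total variation changes $D$ by at most $2\delta$.

*Lemma 2:* In every variant,

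$$\sum_kJ_k\le\frac8m\sum_nS_nB_n,\qquad J_k\le2dm\sum_nD(\mathbf Z_{n,k};\theta,\mathbf Y). \tag{9}$$

*Proof:* See Appendix B. □

Small Fisher information does not by itself prevent a discrete parameter from being decoded. The next lemma shows that it does for a random code, simultaneously for all protocols.

*Lemma 3:* The codebooks can be chosen so that the following holds for every $j$ and every public protocol with $\ell\le e^{\kappa d/4}$. Let the devices hold independent blocks with common parameter $\mathbf v$, together with independent data whose law does not depend on $\mathbf v$. Let $P_{\rm code}$ and $P_{\rm cube}$ be the laws of $\mathbf Y$ when $\mathbf v$ is uniform on $\mathcal C_j$ and on the cube. Let $J_{\rm code}$ and $J_{\rm cube}$ be the corresponding values of $\mathbb E\|\nabla_{\mathbf v}\ln P(\mathbf Y|\mathbf v)\|^2$. Then

$$\mathrm{TV}(P_{\rm code},P_{\rm cube})\le\frac Cd\min\{J_{\rm code},J_{\rm cube}\}+e^{-cd}. \tag{10}$$

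The same bound holds if all data of any one device are appended to $\mathbf Y$ on the left side only.

*Proof:* See Appendix C. □

Once a link is cut, the protocol no longer knows which table entry to examine next. Put

$$\delta=N(2K)^{S_{\max}}M^{-1/4}.$$

*Lemma 4:* Let $W$ be a variant in which link $k$ is cut, link $k+1$ is cut if $k<K$, and mark $k$ is erased. Let $W'$ be $W$ with mark $k$ restored.

1. The laws of $(\theta,\text{all blocks},\mathbf Y)$ in $W$ and $W'$ are within $\delta$.
2. If $k<K$, then $D(\mathbf Z_{n,k+1};\theta,\mathbf Y,\mathbf Z_{n,k})\le3\delta$ in $W'$, for every $n$.

*Proof:* See Appendix B. □

By (4) and (6), both $\delta$ and $e^{-cd}$ are at most $(Nqm)^{-C'K}$, where $C'$ can be made as large as we wish. We call such quantities *negligible*.

### D. The Performance Limit

*Theorem 1:* Assume (4). In Case I and in Case II, every protocol that solves the task satisfies the following.

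(a) The budgets obey

$$\Big(\sum_{n=1}^N\sqrt{S_n\Gamma_n}\Big)^2\ge c\,qS_\star. \tag{11}$$

(b) If $\sum_n\Gamma_n\le e^{cq/K}$, then $T\ge cK$.

(c) If (2) is replaced by orthogonal channels, each with noise variance $\sigma_z^2$, then $\sum_nS_n\Gamma_n\ge cqS_\star$. If it is replaced by noiseless public bits, with the past determining the speaker, then $\sum_nS_n\,\mathbb E[\text{bits of device }n]\ge cqS_\star$.

*Proof:*

*1) Scaling.* Let $C_1$ bound the constants in Lemma 1, and put $\epsilon'=2\epsilon/\delta_0$. Use the loss $\epsilon'\lambda f(\mathbf w/\lambda;z)$, built with parameters $m'=\sigma^2/(C_1\epsilon')^2$ and $K'=\lfloor c\Delta/(\epsilon'\lambda)\rfloor$. Take $\lambda=C_1\epsilon'/L$ in Case I and $\lambda=\sigma/L$ in Case II.

Lemma 1 with $R=1$ for $F$, and with $R=\sqrt{m'}$ for a sample, verifies the assumptions. Moreover, $m'$ and $K'$ are constant fractions of $m$ and $K$. We drop the primes. By (1) and Markov's inequality, the transcript identifies $j_K$ with probability at least $1/2$.

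*2) Total cost.* We claim that every such public protocol satisfies

$$\sum_nS_nB_n\ge c_1qKm \tag{12}$$

for an absolute $c_1>0$. Suppose not. Then $\sum_nB_n\le\sqrt M/100$, so the modified protocol succeeds with probability at least $0.48$. By Lemma 2, some $k$ has $J_k\le Cc_1d$.

We track the law of $(j_1,\dots,j_K,\mathbf Y)$ through a sequence of variants. First cut link $k$. By Lemma 3, applied conditionally on the rest of $\theta$, the law changes by at most $Cc_1+e^{-cd}$.

Next, for $i=k,\dots,K-1$, cut link $i+1$ and then erase mark $i$. After the cut, we are in the variant $W'$ of Lemma 4 for stage $i$. There, $J_{i+1}\le6dmN\delta$ by (9). The cut therefore changes the law by at most $CNm\delta+e^{-cd}$, by Lemma 3. The erasure changes it by at most $\delta$. Finally, erase mark $K$, which changes it by at most $\delta$.

In the last variant, $j_K$ is independent of $\mathbf Y$. The original success probability is thus at most $1/M+Cc_1$ plus a negligible term. For small $c_1$, this is a contradiction, and (12) follows.

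Now take $\varrho_n\propto\sqrt{S_n\Gamma_n}$ in (5), omitting silent devices. This gives (a). On orthogonal channels, $B_n\le\Gamma_n/2$. A bit costs at most $\ln2$ relative to a uniform reference. This gives (c).

*3) Rounds.* Take $M$ at the upper end of (6) and $\varrho_n=1/N$. The hypothesis of (b) gives $\sum_nB_n\le\sqrt M/100$. Suppose that $K-1$ rounds suffice.

Let $H_k$ be the variant that retains only links and marks $1,\dots,k$. Let $H_k^-$ be $H_k$ with link $k$ cut. Equivalently, $H_k^-$ is $H_{k-1}$ with mark $k$ restored. Let $\mathbf Y_k$ be the transcript of the first $k$ rounds, and define

$$x_k=\max_nD(\mathbf Z_{n,k+1};\theta,\mathbf Y_k)\quad\text{in }H_k .$$

Then $x_0=0$. By Lemma 4 and (9), the Fisher information of $\mathbf Y_{k-1}$ about $\mathbf v_k$ in $H_k^-$ is at most $2dmN(x_{k-1}+2\delta)$. Write $\theta^-$ for $\theta$ without $\mathbf v_k$. By Lemma 3, the laws of $(\theta^-,\mathbf Y_{k-1},\text{data of device }n)$ in $H_k$ and $H_k^-$ are within

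$$\alpha_k=CNm(x_{k-1}+\delta)+e^{-cd}.$$

Let $\mathbf Y'$ consist of $\mathbf Y_{k-1}$ and the messages of device $n$ in round $k$. Given $(\theta^-,\mathbf Y',\mathbf Z_{n,k})$, the posterior of that device's remaining data depends neither on $\mathbf v_k$ nor on the other messages of round $k$. Hence, in $H_k$,

$$D(\mathbf Z_{n,k+1};\theta,\mathbf Y_k)\le D(\mathbf Z_{n,k+1};\theta^-,\mathbf Y',\mathbf Z_{n,k}).$$

In $H_k^-$, the right side is at most $3\delta$, by Lemma 4 applied to the protocol $\mathbf Y'$. Therefore $x_k\le2\alpha_k+3\delta$.

Iterating shows that $\alpha_K$ is negligible. The laws of $(j_K,\mathbf Y_{K-1})$ in $H_K$ and $H_{K-1}$ are within $\alpha_K+\delta$. But $H_K$ is the true distribution, and in $H_{K-1}$ the label $j_K$ is independent of the transcript. This contradiction proves (b). □

The right side of (11) is $K$ times $qm$, the order of the cost of estimating one gradient. No code and no amount of local computation removes the factor $K$.

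## IV. Problem Formulation and Optimization

We now ask which budgets can be attained.

### A. Problem Formulation

The design problem is to choose encoders, broadcasts and an output rule that satisfy (1) within given budgets $(S_n,E_n)_{n\le N}$. Theorem 1 makes (11) necessary. We show that it is also sufficient at low energy, up to its constant.

### B. Joint Sensing, Communication and Computation Strategy

Each device senses its $S_n$ samples first. Let $F_n$ be its empirical loss. Use the aggregation weights

$$\rho_n=\frac{\sqrt{S_n\Gamma_n}}A,\qquad A=\sum_n\sqrt{S_n\Gamma_n}.$$

Set $\bar l=0$ in Case I and $\bar l=\lfloor\log_2(\sigma/\epsilon)\rfloor$ in Case II. The *level* of round $t$ is the largest $l\le\bar l$ such that $2^l$ divides $t$. Rounds of level $\bar l$ are *roots*. Any other round has the *parent* $t'=t-2^l$. At a root, all terms indexed by $t'$ are zero. For a round of level $l$, define the noise allowance and the denoising factor

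$$v_t=10^{-3}\epsilon^2\big(2^{-l/2}+2^{(l-\bar l)/2}\big),\qquad\lambda_t=q\sigma_z^2/v_t .$$

**Algorithm 1:** Set $\mathbf w_0=\mathbf g_{-1}=\mathbf 0$ and $T=\lceil16\Delta L/\epsilon^2\rceil$. For $t=0,\dots,T-1$:

1. The server broadcasts $\mathbf w_t$ and $\mathbf g_{t-1}$.
2. In $q$ channel uses, device $n$ sends
$$\frac{\sqrt{\lambda_t}\,\rho_n}{h_n}\big(\nabla F_n(\mathbf w_t)-\nabla F_n(\mathbf w_{t'})-\mathbf g_{t-1}+\mathbf g_{t'}\big).$$
3. On receiving $\mathbf y_t$, the server sets $\mathbf g_t=\mathbf g_{t-1}+\mathbf y_t/\sqrt{\lambda_t}$ and $\mathbf w_{t+1}=\mathbf w_t-\frac{\epsilon}{4L}\mathbf g_t/\|\mathbf g_t\|$.

The output is drawn uniformly from $\mathbf w_0,\dots,\mathbf w_{T-1}$.

In Case I every round is a root. The algorithm is then normalized gradient descent on the accumulated datasets, with the previous aggregate subtracted before transmission.

*Theorem 2:* Let $S_{\max}\le\sigma^2/\epsilon^2$ in Case I, and $S_{\max}\le\sigma/\epsilon$ in Case II. Suppose that

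$$\max_n\Gamma_n\le1,\qquad\sum_n\Gamma_n\le\sqrt{qK},\qquad A^2\ge C_2\,qS_\star, \tag{13}$$

where $C_2$ is a sufficiently large absolute constant. Then Algorithm 1 solves the task.

*Proof:* See Appendix D. □

The first two conditions in (13) limit what the received signals reveal about the samples. Channel noise then keeps the reused samples from being overfitted.

## V. Consequences for System Design

### A. Exchanging Sensing for Energy

*Corollary 1:* Let $h_n=h$ and $S_n=S/N$. Assume (4), the bound on $S_{\max}$ in Theorem 2, and $S\ge C_2m\sqrt{qK}$. The minimum total transmit energy is

$$E^*=\Theta\Big(\frac{\sigma_z^2}{h^2}\cdot\frac{qS_\star}S\Big). \tag{14}$$

Orthogonal access needs $\Omega(NE^*)$. In Case I, Algorithm 1 attains (14) in $O(K)$ rounds, and every protocol with normalized total energy at most $e^{cq/K}$ needs $\Omega(K)$ rounds.

*Proof:* Equations (5) and (12), with $\varrho_n=1/N$, give $S\sum_n\Gamma_n\ge cqS_\star$. Conversely, $\Gamma_n=C_2qS_\star/(NS)$ gives $A^2=C_2qS_\star$ and $\sum_n\Gamma_n\le\sqrt{qK}$. It also gives $\Gamma_n\le S_n/(C_2m)\le1$, so Theorem 2 applies. The other claims follow from Theorem 1(b) and (c). □

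In Case I, communication efficiency and energy efficiency therefore do not conflict in order within this regime. One protocol is optimal for both.

### B. The Training Loss

The criterion in [3] concerns the training loss. For this criterion, no generalization argument is needed.

*Corollary 2:* Let $h_n=h$, and let device $n$ hold an arbitrary differentiable loss $F_n$. Suppose that $F=\frac1N\sum_nF_n$ satisfies Assumption 1 and that $\|\nabla F_n-\nabla F\|\le\sigma$ everywhere. In Case II, let each $\nabla F_n$ be $L$-Lipschitz. Assume (4) with $S_{\max}=1$, $K\le m$, and $N\ge Cm\ln(Nqm)$. The minimum total energy for (1) is

$$\Theta\Big(\frac{\sigma_z^2}{h^2}\cdot\frac{qS_\star}N\Big),$$

and digital protocols need $\Omega(qS_\star)$ bits in expectation.

*Proof:* For the converse, let $F_n$ be the loss (7) of one sample, and take $M$ at the lower end of (6). Then $F$ is (7) with averaged coefficients.

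By Hoeffding's inequality, each averaged $b_k(j)$ is within $a_0$ of its mean except with probability $2e^{-cN}$. Each averaged $\boldsymbol\xi_k(j)$ has expected deviation at most $\sqrt{m/N}\le a_0/2$. By the bounded-differences inequality, it is within $a_0$ of its mean except with probability $e^{-cNd/m}$.

Thus, except with probability $M^{-2}$, Lemma 1 shows that the scaled instance is admissible and that its stationary points identify $j_K$. Capped costs on the exceptional event contribute at most $1$. The proof of (12) now applies.

For achievability, run Algorithm 1 with $\rho_n=1/N$. In Appendix D there is no sampling error, and each local increment is within $\sigma_t$ of the average deterministically. Equation (17) with $S_n=1$ gives the stated energy. □

## VI. Conclusion

For large non-convex models and small local datasets, we proved a joint lower bound on sensing and transmit energy that holds for all codes and all local algorithms. Analog aggregation with sample reuse attains it, up to a constant, in the regimes of Theorem 2 and Corollary 2. Three problems remain open: the population limit at energies above those in (13), the optimal number of rounds in Case II, and models too small to satisfy (4).

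## Appendix A: Proof of Lemma 1

### A. Smoothness and Noise

Near the origin, $V_k$ is homogeneous of degree two. Since the supports are disjoint, $\nabla V_k$ is $C$-Lipschitz. Also $V_k\ge-4$. Wherever $\nu_{k-1}\ne0$, the expression multiplying $\omega_k$ in (7) and its first two derivatives are bounded by $CR$.

Differentiate along a unit vector with blocks $\mathbf p_k$. Since $\nu_k$ is nonnegative with bounded Hessian,

$$|\nu_k'|\le C\sqrt{\nu_k}\,\|\mathbf p_k\|,\qquad|\nu_k''|\le C\|\mathbf p_k\|^2 .$$

Only indices with $\sum_{i\ge k}\nu_i<1$ contribute to $\omega_k$ or its derivatives. Over these indices, $\sum_k\nu_{k-1}\le2$. The Cauchy–Schwarz inequality gives

$$\sum_k\big(|\omega_k|+|\omega_k'|+|\omega_k''|\big)\le C.$$

Hence the last sum in (7) and its first two derivatives are bounded by $CR$, independently of $\gamma$ and of $\eta\le1$. Part 1 follows.

For fixed $\mathbf w$, at most one coefficient $b_k(j)$ per stage affects the gradient, and it affects only the block $\mathbf u_k$. Therefore $\|\nabla f-\nabla F\|^2\le Cm+CX$, where $X$ is dominated by a Binomial$(K,1/(2K))$ variable. Since $X\le K$ and $\mathbb Ee^X\le e$, part 2 follows.

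### B. Stationary Points

Let $r=\|\mathbf u\|$ and $\beta=\sum_jb_k(j)A_j(\mathbf u)$. The radial derivative of $V_k$ is $2r(1-2\beta\psi'(r^2))$. Suppose that $r\ge1/4$.

- If $\beta\le1/4$, the radial derivative is at least $r$.
- If $r\le1$ and $\beta\ge3/4$, it is at most $-r$.
- If $r\le1$ and $1/4<\beta<3/4$, then $\beta=A_{j_k}(\mathbf u)$, and the angular derivative has magnitude at least $c$.

Thus $\|\nabla V_k\|\ge c$ unless $r<1/4$, or $r>1$ and $A_{j_k}(\mathbf u)>0$. Choose $\gamma$ large enough to dominate the gradient of the last sum in (7). At a $\delta_0$-stationary point, every block is then either *empty*, with $\|\mathbf u_k\|<1/4$, or *full*, with $\|\mathbf u_k\|>1$ and $A_{j_k}(\mathbf u_k)>0$.

Suppose that $\mathbf u_K$ is empty. Let $k-1$ be the last full index, counting $0$ as full. Near this point, $\omega_k=1$ and all other $\omega_i$ vanish. Also $A^+_{j_{k-1}}(\mathbf u_{k-1})=1$.

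The gradient in $\mathbf x$ first gives $\|\mathbf x\|\le2+C\eta+\delta_0\le3$, so the clipping is inactive. It then gives

$$\|\mathbf x-\mathbf v_k/\sqrt d\|\le a_0+C\eta+\delta_0\le1/20$$

for small $a_0,\eta,\delta_0$. Hence $\mathbf r(\mathbf x)=\mathbf a:=\mathbf a_{j_k}$, and the gradient in $\mathbf u_k$ is $\gamma\nabla V_k(\mathbf u_k)-\eta\mathbf a$.

At $\mathbf u_k=\mathbf 0$, this vector has norm $\eta$. Otherwise, let $\vartheta$ be the angle between $\mathbf u_k$ and $\mathbf a$.

- If $\cos\vartheta\ge0.95$, then $\nabla V_k=-2\mathbf u_k$. The component along $\mathbf a$ is at most $-\eta$.
- If $0.9\le\cos\vartheta<0.95$, both terms decrease when $\mathbf u_k$ turns toward $\mathbf a$. The norm is at least $\eta\sin\vartheta\ge0.3\eta$.
- If $\cos\vartheta<0.9$, then $\vartheta>25^\circ$ and $\|\nabla V_k-2\mathbf u_k\|\le Ca_0\|\mathbf u_k\|$. For small $a_0$, the angle between $\nabla V_k$ and $\mathbf a$ exceeds $20^\circ$. The norm is at least $0.3\eta$.

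Taking $\delta_0\le\eta/4$ yields a contradiction. Hence $\mathbf u_K$ is full. □

## Appendix B: Proofs of Lemmas 2 and 4

### A. The Two Modifications

A device uses the reference law whenever its next message would take its total cost above $\sqrt M$. By Markov's inequality, this changes the run with probability at most $\sum_nB_n/\sqrt M$. The cap holds for all data, and hence in every variant.

Call a block *typical* if the sum of its $S_n$ sign vectors has $\ell_1$ norm at most $3d\sqrt{S_n}$. For every $\mathbf v$, the mean of this norm is at most $2d\sqrt{S_n}$. The bounded-differences inequality shows that a block is atypical with probability at most $e^{-d/2}$. Replace an atypical block by a uniformly random typical one.

For a typical block, the log-likelihood ratio against $\mathbf v=\mathbf 0$ has magnitude at most $4d\sqrt{S_n/m}$. This uses $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. Relative to the uniform law on typical blocks, the new density therefore lies within a factor $2e^{4d\sqrt{S_n/m}}$ of $1$. This gives (8) for small $c_0$.

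Each entry of the original score is a sum of $S_n$ independent centered terms of magnitude at most $2/\sqrt m$. The entries are independent. The new score is a conditional expectation of the original one, so it inherits the stated bounds.

Some block is replaced with probability at most $NKMe^{-d/2}$. Because costs are capped, this increases $\sum_nS_nB_n$ by at most $1$.

### B. Proof of Lemma 2

Let $\mathbf s_n$ be the score of the data of device $n$ with respect to $(\mathbf v_1,\dots,\mathbf v_K)$. The score of the transcript is $\sum_n\mathbb E[\mathbf s_n|\theta,\mathbf Y]$. By (F1), these summands are orthogonal in $L^2$.

The Donsker–Varadhan inequality and sub-Gaussianity bound the squared norm of summand $n$ by $8S_n/m$ times the relative entropy of its posterior from its prior. Averaging and applying (F2) proves the first bound in (9).

The score of one block has norm at most $\sqrt{dm}$. Its posterior mean thus has squared norm at most $2dm$ times the total variation distance between posterior and prior. Averaging proves the second bound. □

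### C. Proof of Lemma 4

In $W$, the label $j_k$ is independent of the data and of the rest of $\theta$. Condition on the rest of $\theta$ and on all data except the stage-$k$ bits. Let $\mathcal A_{n,j}$ be the event that all $S_n$ bits of device $n$ at $(k,j)$ equal $1$. Its prior probability is $(2K)^{-S_n}$.

Given $j_k=j$, the variant $W'$ is $W$ conditioned on $\bigcap_n\mathcal A_{n,j}$. By (F1), the likelihood ratio of the transcript is

$$\prod_nR_{n,j},\qquad R_{n,j}=(2K)^{S_n}P_W(\mathcal A_{n,j}\mid\mathbf Y).$$

The bits at different labels are independent. By (F2) and the cap, their mutual informations with $\mathbf Y$ sum to at most $\sqrt M$. Pinsker's inequality gives

$$\frac1M\sum_j\mathbb E|R_{n,j}-1|\le(2K)^{S_n}M^{-1/4}.$$

Since $(1-\prod_nR_{n,j})_+\le\sum_n|R_{n,j}-1|$, part 1 follows.

For part 2, work in $W$ and condition on $\mathbf Z_{n,k}$ and on $\theta$ without $j_k$. The $M$ blocks of device $n$ at stage $k+1$ are independent. Their mutual informations with $\mathbf Y$ again sum to at most $\sqrt M$. Averaging over $j_k$ and applying Pinsker's inequality bounds $D$ by $M^{-1/4}\le\delta$. By part 1, passing to $W'$ adds at most $2\delta$. □

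## Appendix C: Proof of Lemma 3

By (4) and (6), each of $N,m,d,M$ is at most $e^{\kappa d}$. All integrals below are with respect to the uniform law on the cube.

### A. A Randomized Stopping Rule

Append a step $\ell+1$, which is either blank or reveals all data of one device. Let $\pi_t(\mathbf v)$ be the posterior density after $t$ steps under the uniform prior. The likelihood factorizes, so

$$\pi_t(\mathbf v)=e^{-o_t}\prod_ng_{n,t}(\mathbf v),\qquad|o_t|\le N\kappa d .$$

Here $o_t$ does not depend on $\mathbf v$, and $g_{n,t}$ is a mixture over $z$ of the functions $p_n(z|\cdot)$. One step changes only one factor. Thus $\pi_t\le e^{4\kappa d}\pi_{t-1}$ by (8).

Put $\Lambda=e^{\kappa d}$. An observer who knows $\mathbf v$ stops at step $t\le\ell$, if it has not stopped before, with probability

$$r_t=\frac{\pi_t(\mathbf v)}{\pi_t(\mathbf v)+\Lambda}.$$

Put $r_{\ell+1}=1$, and let $\tau$ be the stopping step. Let $\Xi$ consist of $\tau$ and the transcript up to $\tau$.

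Given $\mathbf v$, the density of $\Xi$ on $\{\tau=t\}$, relative to the law of the first $t$ steps under the uniform prior, is

$$\varphi_t=\pi_tr_t\prod_{i<t}(1-r_i)\le e^{5\kappa d}. \tag{16}$$

For $t\ge2$, the inequality follows from $\pi_t(1-r_{t-1})\le\Lambda\pi_t/\pi_{t-1}$. For $t=1$, it follows from $\pi_0=1$. Write $\mathbf s_t=\nabla\ln\pi_t$ for the score.

### B. A Random Code Reproduces All Stopped Laws

Draw each codebook as $Q$ independent uniform points. We claim that, for a suitable $Q$, some realization has the following property. For every $j$, $t$, protocol and transcript, the averages of $\varphi_t$ and $\varphi_t\|\mathbf s_t\|^2$ over $\mathcal C_j$ are within $e^{-\kappa d}$ of their integrals.

Fix $t$. Both quantities are fixed functions of at most $e^{4\kappa d}$ real arguments: the values $g_{n,i}(\mathbf v)$, the derivatives of $g_{n,t}$, and the constants $o_i$. These arguments lie in a box on which $e^{-\kappa d}\le g\le e^{\kappa d}$ and $|\partial g|\le e^{2\kappa d}$.

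Replace $\varphi_t$ by $\min\{\varphi_t,e^{5\kappa d}\}$, which changes nothing by (16). Since $|\partial\ln\varphi_t/\partial\ln\pi_i|\le2$, both functions are $e^{C\kappa d}$-Lipschitz on the box, with $C$ independent of $\kappa$. Extend them to the whole space with the same Lipschitz constant.

Each nonconstant argument, as a function of $\mathbf v$, lies in the convex hull of at most $2^{dS_{\max}}$ functions bounded by $e^{2\kappa d}$. Its Rademacher average is therefore at most $e^{2\kappa d}\sqrt{2dS_{\max}/Q}$. For a constant argument, the average is at most $N\kappa d/\sqrt Q$.

The vector-contraction inequality [21] states that composing a vector-valued class with a $G$-Lipschitz function gives Rademacher average at most $\sqrt2G$ times the sum of the Rademacher averages of its coordinates. With symmetrization, it bounds the expected supremum of our errors by $e^{C\kappa d}/\sqrt Q$. Take $Q=\lceil e^{C'\kappa d}\rceil$ for a large absolute $C'$. Markov's inequality and a union bound over $j$ and $t$ prove the claim with probability at least $3/4$.

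Now fix $\kappa$ so small that $MQ\le e^{d/4}$. A volume estimate shows that two uniform points are within $\sqrt d/4$ with probability at most $e^{-0.6d}$. Hence some realization also has the required separation.

Sum the errors over $t$. The laws of $\Xi$ under the code prior and the uniform prior are within $e^{-cd}$. So are the two values of $\mathbb E\|\mathbf s_\tau\|^2$.

### C. Early Stopping Is Unlikely

Let $\alpha=P_{\rm cube}(\tau\le\ell)$. This number does not depend on the appended step, so take that step to be blank.

Given $\mathbf v$, the process $\mathbf s_t$ is a martingale. Under either prior, $\mathbb E\|\mathbf s_\tau\|^2$ is therefore at most the Fisher information of the full transcript. By the preceding subsection,

$$\mathbb E_{\rm cube}\|\mathbf s_\tau\|^2\le J+e^{-cd},\qquad J:=\min\{J_{\rm code},J_{\rm cube}\}.$$

The score of $\Xi$ is

$$\nabla\ln\varphi_\tau=\mathbf s_\tau+\sum_{t\le\min\{\tau,\ell\}}\big(\mathbf 1\{\tau=t\}-r_t\big)\mathbf s_t .$$

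The sum has orthogonal increments. Its second moment is at most $\mathbb E\sum_{t\le\tau}r_t\|\mathbf s_t\|^2=\mathbb E\|\mathbf s_\tau\|^2$. The Fisher information of $\Xi$ is thus at most $4\mathbb E\|\mathbf s_\tau\|^2$.

Every smooth positive probability density $g$ on the cube satisfies the logarithmic Sobolev inequality $\int g\ln g\le C\int\|\nabla g\|^2/g$, with $C$ independent of $d$ [22]. Applying it to the posterior given $\Xi$ yields

$$I(\mathbf v;\Xi)\le C(J+e^{-cd}).$$

Consider the event $\mathcal E=\{\tau\le\ell,\ \pi_\tau(\mathbf v)\ge\sqrt\Lambda\}$. Stopping at a smaller density has probability at most $\ell/\sqrt\Lambda$. Hence $P(\mathcal E)\ge\alpha-e^{-\kappa d/4}$. If $\mathbf v$ were independent of $\Xi$, Markov's inequality would give $\mathcal E$ probability at most $\Lambda^{-1/2}$. The Donsker–Varadhan inequality with test function $(\kappa d/4)\mathbf 1_{\mathcal E}$ gives

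$$I(\mathbf v;\Xi)\ge\frac{\kappa d}4\big(\alpha-e^{-\kappa d/4}\big)-e^{-\kappa d/4}.$$

Therefore $\alpha\le CJ/d+e^{-cd}$.

On $\{\tau=\ell+1\}$, the variable $\Xi$ contains the full transcript, including the appended step. The two laws of that transcript are thus within $\alpha+e^{-cd}$, for either form of the appended step. This proves the lemma. □

## Appendix D: Proof of Theorem 2

### A. Accounting Over Rounds

Let $\mathbf d_t(z)$ be $\nabla f(\mathbf w_t;z)-\nabla f(\mathbf w_{t'};z)$ minus its population mean. For fixed iterates, it satisfies the bound of Assumption 2 with scale $\sigma_t$. Here $\sigma_t=\sigma$ at a root. At any other round of level $l$, Assumption 3 and the step length allow $\sigma_t=2^l\epsilon$.

At most $2T/2^l$ rounds have level $l$. Summing geometric series gives

$$\sum_t\frac{\sigma_t^2}{v_t}\le CS_\star,\qquad\sum_t\frac{\epsilon^2}{v_t}\le CT .$$

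Let $F_\rho=\sum_n\rho_nF_n$. The difference $\mathbf g_t-\nabla F_\rho(\mathbf w_t)$ is the sum of the rescaled channel noises of $t$ and its ancestors. These rounds have distinct levels, so its second moment is at most $0.007\epsilon^2$.

### B. Stability Under Reuse

Independent centered vectors that satisfy the bound of Assumption 2 with scale $s$ have weighted sums that satisfy it with scale $Cs(\sum_ia_i^2)^{1/2}$ [23]. Suppose that the evaluation points have mutual information at most $I$ with the samples involved. The Donsker–Varadhan inequality then bounds the second moment of the weighted sum by

$$Cs^2(1+I)\sum_ia_i^2 .$$

Sample $i$ of device $n$ has weight $a_i=\rho_n/S_n$. Let $I_{i,t}$ be its mutual information with the received signals through round $t$, given all other samples. Compare round $t$ with the Gaussian law obtained by setting this sample's $\mathbf d_t$ to zero. This gives

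$$I_{i,t}\le I_{i,t-1}+\frac{qa_i^2}{2v_t}\mathbb E\|\mathbf d_t(z_i)\|^2\le I_{i,t-1}+\frac{Cqa_i^2\sigma_t^2}{v_t}(1+I_{i,t-1}).$$

The coefficients sum to at most $CqS_\star a_i^2\le C\Gamma_n/(C_2S_n)$. For large $C_2$, iteration gives $I_{i,T-1}\le\Gamma_n/S_n$.

The samples are independent, so the information about any set of them is at most the sum of these conditional informations. The received signals therefore carry at most $\Gamma_n\le1$ nats about the data of device $n$. They carry at most $\Gamma=\sum_n\Gamma_n$ nats about all data.

Since $\sum_ia_i^2=\Gamma/A^2$ and $\Gamma\le\sqrt{qK}$,

$$\mathbb E\|\nabla F_\rho(\mathbf w_t)-\nabla F(\mathbf w_t)\|^2\le\frac{C\sigma^2\Gamma(1+\Gamma)}{C_2qKm}\le\frac{C\epsilon^2}{C_2}.$$

Consequently, $\mathbf e_t=\mathbf g_t-\nabla F(\mathbf w_t)$ satisfies $\mathbb E\|\mathbf e_t\|^2\le\epsilon^2/16$.

### C. Accuracy and Energy

Smoothness gives

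$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac\epsilon{4L}\big(\|\nabla F(\mathbf w_t)\|-2\|\mathbf e_t\|\big)+\frac{\epsilon^2}{32L}.$$

Summing over $t$ yields $\mathbb E\|\nabla F(\hat{\mathbf w})\|\le\epsilon/4+\epsilon/8+\epsilon/2<\epsilon$.

For $t\ge1$, the vector in parentheses in step 2 of Algorithm 1 equals the local average of $\mathbf d_t$ plus

$$\nabla F(\mathbf w_t)-\nabla F(\mathbf w_{t-1})-\mathbf e_{t-1}+\mathbf e_{t'} .$$

Its second moment is at most $C(\sigma_t^2/S_n+\epsilon^2)$. At $t=0$, the second term is instead $\nabla F(\mathbf 0)$, whose squared norm is at most $2\Delta L$. The normalized energy spent by device $n$ is thus at most

$$Cq\rho_n^2\Big(\frac{S_\star}{S_n}+T\Big)\le\frac{Cq\rho_n^2S_\star}{S_n}. \tag{17}$$

The last step uses the assumed bound on $S_{\max}$. By the choice of $\rho_n$ and (13), this is at most $C\Gamma_n/C_2\le\Gamma_n$. □
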